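# Learning Gaussian Markov Random Fields with Uniform False Discovery Rate Control: The Discoverable Edges Form the (p/n)-Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which edges of a Gaussian Markov random field on $p$ variables can be discovered from $n\ll p$ samples, if the false discovery rate (FDR) must be controlled for *every* positive definite covariance matrix. Under this requirement, tests of single edges, family-wise error control and neighborhood FDR control all have trivial power. We show that FDR control over the whole graph is nevertheless possible. For generic edge weights, the discoverable edges are those of the $k$-core of the graph, where $k$ is of order $p/n$. Our procedure controls the FDR in finite samples with no sparsity, eigenvalue or signal condition. It returns this core whenever the model is well conditioned, its weights are generic, and $n$ is of the order usually needed to learn the graph. Conversely, every valid procedure must draw most of its discoveries from a core of the same order. For $d$-regular graphs with edge strength $\kappa$, the sample complexity is of order $p/d+\kappa^{-2}\log p$, which can be as small as $\sqrt{p\log p}$. The reason is that the data determine the precision matrix only up to a matrix of rank about $p/n$. Finally, if learning parity with noise is subexponentially hard, there are generic models on which polynomial-time procedures need $p^{1-o(1)}$ samples.

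## 1. Introduction

A Gaussian Markov random field (MRF) describes the conditional dependence among many variables by a graph, and the edges of an estimated graph are commonly read as scientific findings. One would therefore like a guarantee that most reported edges are real. Ideally, it should not rest on conditions that the analyst cannot check.

To state the problem, let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, let $\Theta=\Sigma^{-1}$, and let $E$ be the set of pairs $e=\{i,j\}$ with $\Theta_e:=\Theta_{ij}\ne0$. A procedure, possibly randomized, maps $X$ to a set $\hat E$ of pairs. We call it **$q$-valid** if

$$
\mathbb E_\Theta\left[\frac{|\hat E\setminus E|}{|\hat E|\vee1}\right]\le q\qquad\text{for every }\Theta\succ0. \tag{1}
$$

When $n>p$, valid procedures come from multiple testing of partial correlations [1] and from knockoffs [2]. When $p\gg n$, the available guarantees restrict $\Theta$. Liu [3] proves asymptotic FDR control under sparsity and eigenvalue conditions. Lee, Sobczyk and Bogdan [4] combine neighborhood selection [5] with the sorted $\ell_1$-norm in their procedure nsSLOPE. They bound the FDR of each neighborhood, assuming that the variables form orthogonal groups of nearly identical columns. They remark that false edges cannot be avoided when $p\gg n$, and they close by asking for a framework free of independence assumptions.

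Known lower bounds suggest that no such framework exists. Eldan [6] shows that a single entry of $\Theta$ cannot be estimated from $n<p/3$ samples. Wasserman, Kolar and Rinaldo [7] conclude that reliable inference on the graph requires either $n>p$ or further assumptions; see also [8]. These results treat one entry at a time. We show that the answer for the FDR is different.

### Cores and Rigidity

The *$k$-core* of a graph is what remains after repeatedly deleting vertices of degree less than $k$. We write $\operatorname{core}_k(E)$ for its edge set. Cores also arise in the existence theory of the maximum likelihood estimate [9].

For a nonempty set $R$ of pairs and numbers $(\theta_e)_{e\in R}$, define

$$
\varphi_R(\theta;r,\tau)=\max\Big\{\frac{|F|}{|R|}:\ F\subset R,\ \sum_{e\in F}(\theta_e+L_e)^2\le\tau^2|R|\ \text{ for some symmetric }L\text{ of rank}\le r\Big\}.
$$

This is the largest fraction of the entries that a matrix of rank $r$ can approximately cancel. A small value means that $\theta$ is *rigid* on $R$, in a robust version of Valiant's sense [10].

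In this paper, we show that rigidity at rank $p/n$ governs requirement (1).

- We construct a confidence set for $\Theta$ that is accurate to order $n^{-1/2}$ per entry, up to a matrix of rank $O(p/n)$ (Theorem 2). If the estimated weights are rigid, no matrix in this set vanishes on many of the reported edges.
- Conversely, a valid procedure must treat as null any set of edges that a matrix of rank $o(p/n)$ can cancel (Theorem 3).
- For random weights, these two facts identify the discoverable edges as a core of order $p/n$ (Theorem 1).

To our knowledge, the resulting procedure is the first that satisfies (1) and recovers unknown graphs when $n\ll p$. It does not run in polynomial time, and Theorem 4 gives conditional evidence that this cannot be repaired.

## 2. nsCORE (Neighborhood Selection with Core Reporting)

Our method selects a candidate graph on one part of the data, as in screen-and-clean methods [11]. It uses the remaining data to measure how far the regressions on that graph are from inverting $\Sigma$.

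We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a set $N$ of vertices, $\Sigma_N$ is the principal submatrix and $X_N$ consists of the corresponding columns.

### 2.1. Sub-Problems

Fix a candidate graph $G$. Let $N_i$ consist of $i$ and its neighbors, and suppose that $d_i:=|N_i|\le D$. The $i$th sub-problem is the regression of variable $i$ on its candidate neighbors. We encode its solution and its lack of fit by

$$
b_i=\Sigma_{N_i}^{-1}e_i,\qquad \Delta_i=\Sigma b_i-e_i,
$$

where $e_i$ is a coordinate vector and $b_i$ is padded with zeros. Let $B$ and $\Delta=B\Sigma-I$ be the matrices with these rows, and let $B_V,\Delta_V$ keep only the rows in $V$. Note that $\Delta_i$ vanishes on $N_i$ and that $b_i^T\Sigma b_i=B_{ii}$. If $E\subset G$, then $B=\Theta$ and $\Delta=0$.

From a sample $X$ with $m$ rows and $S=X^TX/m$, we compute

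$$
\tilde b_i=S_{N_i}^{-1}e_i,\qquad \hat b_i=\frac{m-d_i-1}{m}\,\tilde b_i,\qquad \hat\Delta_i=S\tilde b_i-e_i .
$$

### 2.2. Connection to the Inverse Covariance Matrix

Since $\Delta\Theta=B-\Theta$, every $\Theta\succ0$ satisfies

$$
\Theta=\Psi+\Delta\Theta\Delta^T,\qquad \Psi:=B-\Delta B^T. \tag{2}
$$

The matrix $\Psi=B+B^T-B\Sigma B^T$ is a population form of the de-sparsified estimator [12]. The last term of (2) need not be small, because $\Theta$ may have arbitrarily large eigenvalues. We will show that their *number* is controlled by $\|\Delta\|_F^2$, which can be certified to be $O(p/n)$.

The scale $p/n$ is familiar from testing a given covariance matrix [13] and from testing clique-star graphs [14]. Here we need it for an arbitrary graph and an arbitrary $\Sigma$.

## 3. Algorithm

We assume $n\le p$ throughout. The procedure has a slack $\alpha\in(0,q)$ and a tuning parameter $M\ge1$. The choice of $M$ affects only its power.

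> **Algorithm 1: nsCORE**
>
> 1. Split the rows into samples $X^{(0)},X^{(1)},X^{(2)}$ of size $m=\lfloor n/3\rfloor$. Set
> $$D=\lfloor m/(C_1\log p)\rfloor,\quad r=C_2p/n,\quad \tau=C_2/\sqrt n,\quad k=\lceil C_3p/n\rceil .$$
> If $D<2$, return $\emptyset$.
> 2. From $X^{(0)}$, compute a graph $G$ with degrees less than $D$ (Section 3.1). Let $R=\operatorname{core}_k(G)$, with vertex set $U$. If $R$ is empty, return $\emptyset$.
> 3. Compute $\hat B$ from $X^{(1)}$, and $S^{(s)},\hat\Delta^{(s)}$ from $X^{(s)}$ for $s=1,2$. For $i<j$, set $\hat\Psi_{ij}=\hat B_{ij}-\langle\hat\Delta^{(2)}_i,\hat b_j\rangle$.
> 4. Return $R$ if the tests of Section 3.2 all pass and $\varphi_R(\hat\Psi;r,\tau)\le q-\alpha$. Otherwise return $\emptyset$.

The condition on $\varphi_R$ is semialgebraic, so it can be decided in finite time.

### 3.1. Sub-Problem Solver

Validity holds for any method of selecting $G$, including nsSLOPE with a cap on the degrees. For the power analysis we use best subset selection. For each $i$, we minimize

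$$
m^{-1}\mathrm{RSS}_i(A)+\lambda|A|,\qquad \lambda=80M(\log p)/m, \tag{3}
$$

over sets $A\not\ni i$ with $|A|<D$. Here $\mathrm{RSS}_i(A)$ is the residual sum of squares from regressing column $i$ on the columns in $A$. Two vertices are joined if each selects the other.

### 3.2. Tests of Fit

Put $t_V=\sqrt{p|V|}/m$. The tests pass when the following hold.

- **(T1)** $\lambda_{\min}(S^{(1)}_{N_i})\ge1/(2M)$ for all $i$.
- **(T2)** $\operatorname{tr}(S^{(1)}S^{(2)})\le2M^2p$.
- **(T3)** $\|\hat B\|\le K_1$.
- **(T4)** $\sum_{i\in V}\langle\hat\Delta^{(1)}_i,\hat\Delta^{(2)}_i\rangle\le K_2t_V$ for $V=U$ and for $V=\{1,\dots,p\}$.

### 3.3. Choice of Constants

We choose $C_1,K_1,K_2,C_2,C_3$ in this order, each sufficiently large in terms of $\alpha$, $M$ and the earlier ones. Whenever the algorithm reaches step 3, we may therefore assume that $m$ is large, $D\le m/100$ and $|U|\ge p/m$. Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$ and $M$.

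## 4. Analysis

Our main result is the following.

**Theorem 1.** *Let $n\le p$, $0<\alpha<q<1$ and $M\ge1$.*

*(a) The nsCORE procedure is $q$-valid.*

*(b) Let $\mu$ be a distribution on $\{|w|\ge1\}$ whose largest atom has mass at most $q-5\alpha$ (read as zero if there is none). There is $C=C(\alpha,M,\mu)$ with the following property. Let $E$ be any graph, let $0<\kappa\le1$ and $n\ge C\kappa^{-2}\log p$, and draw $(w_e)_{e\in E}$ independently from $\mu$. Outside a set of weights of probability at most $e^{-\alpha^2k^2}\le\alpha$, every $\Theta$ with graph $E$, entries $\Theta_e=\kappa w_e$ and eigenvalues in $[1/M,M]$ satisfies*

$$
\mathbb P_\Theta\big(\text{nsCORE returns }\operatorname{core}_k(E)\big)\ge1-\alpha,\qquad k=\lceil C_3p/n\rceil .
$$

*(c) For every $q$-valid procedure, every $\Theta\succ0$ and every integer $j\ge1$,*

$$
\mathbb E_\Theta\left[\frac{|\hat E\setminus\operatorname{core}_j(E)|}{|\hat E|\vee1}\right]\le2q+17\Big(\frac{jn}{p}\Big)^{1/3}.
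$$

The sample size $\kappa^{-2}\log p$ in (b) is the usual order needed to learn the graph even without an FDR guarantee [15]. We first analyze the estimation error and then prove (a) and (b). The lower bounds follow in Sections 4.3 and 4.4.

### 4.1. Estimation Error Analysis

In this subsection we condition on $X^{(0)}$, so that $G$, $R$ and $U$ are fixed.

**Theorem 2.** *(i) For every $\Theta\succ0$, with probability at least $1-\alpha$, either a test fails or there is a positive semidefinite $L$ of rank at most $r$ such that*

$$
\sum_{e\in R}(\Theta_e-\hat\Psi_e-L_e)^2\le\tau^2|R|. \tag{4}
$$

*(ii) If $E\subset G$ and $\Theta$ has eigenvalues in $[1/M,M]$, then with probability at least $1-\alpha/2$ all tests pass and (4) holds with $L=0$.*

The proof requires three lemmas and three standard facts.

First, the Gaussian singular value bound [16] gives

$$
\mathbb P\big(\lambda_{\min}(S_N)<\lambda_{\min}(\Sigma_N)/2\big)\le e^{-m/100}\qquad\text{if }|N|\le m/50. \tag{5}
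$$

Second, the inverse Wishart moments [17] give $\mathbb E\hat b_i=b_i$ and

$$
\operatorname{Var}\langle y,\hat b_i\rangle\le\frac{2B_{ii}\,y_{N_i}^T\Sigma_{N_i}^{-1}y_{N_i}}{m-d_i-3}\le\frac3mB_{ii}\,y_{N_i}^T\Sigma_{N_i}^{-1}y_{N_i}. \tag{6}
$$

Third, if $Y,Y'$ are independent random vectors with common mean $y$ and covariance $\Gamma$, then

$$
\mathbb E\langle Y,Y'\rangle=|y|^2,\qquad \operatorname{Var}\langle Y,Y'\rangle\le2|y|^2\|\Gamma\|_F+\|\Gamma\|_F^2. \tag{7}
$$

In the lemmas, $X=Z\Sigma^{1/2}$ is a sample of size $m$, where $Z$ is standard Gaussian. We put $\xi_i=\hat\Delta_i-\Delta_i$ and define the unit vectors $h_i=\Sigma^{1/2}b_i/\sqrt{B_{ii}}$.

**Lemma 1.** *The vector $\xi_i$ changes sign under the reflection $Z\mapsto Z(I-2h_ih_i^T)$, so it has mean zero. For every $a\in\mathbb R^p$, both $\mathbb E\langle a,\xi_i\rangle^2$ and $\mathbb E|\nabla_Z\langle a,\xi_i\rangle|^2$ are at most $3B_{ii}\,a^T\Sigma a/m$.*

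*Proof.* The population regression of $Xa$ on $X_{N_i}$ reads $Xa=X_{N_i}c+\sigma v$. Here $c_i=b_i^T\Sigma a$, $\sigma^2\le a^T\Sigma a$, and $v$ is standard Gaussian and independent of $X_{N_i}$. Let $u=Zh_i$, and let $Q$ be the matrix $X_{N_i\setminus\{i\}}$ whitened by its population covariance. The columns of $(Q,u,v)$ are images under $Z$ of orthonormal vectors, with $v$ omitted if $\sigma=0$.

Let $P$ project onto the orthogonal complement of the columns of $Q$. Its rank is $\nu=m-d_i+1$. The partitioned regression formula gives

$$
X\tilde b_i/m=PX_i/|PX_i|^2=\sqrt{B_{ii}}\,Pu/|Pu|^2 .
$$

Hence

$$
\langle a,\xi_i\rangle=\sigma\sqrt{B_{ii}}\,f,\qquad f=u^TPv/|Pu|^2 .
$$

The reflection changes the sign of $u$ and fixes $Q$ and $v$, which proves the first claim. Also, $\mathbb Ef^2=1/(\nu-2)\le3/m$.

Put $z=v-fu$ and $Q^+=(Q^TQ)^{-1}Q^T$. Using $dP=-P\,dQ\,Q^+-(P\,dQ\,Q^+)^T$ and $\langle Pu,Pz\rangle=0$, we obtain

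$$
|\nabla_vf|^2=\frac1{|Pu|^2},\qquad|\nabla_uf|^2=\frac{|Pv|^2}{|Pu|^4},\qquad|\nabla_Qf|^2=\frac{|Q^+z|^2}{|Pu|^2}+\frac{|Pz|^2|Q^+u|^2}{|Pu|^4}.
$$

Given $Q$, the vectors $Pu,Pv,Q^+u,Q^+v$ are independent. Given $Q$ and $u$, we have $f\sim\mathcal N(0,|Pu|^{-2})$ and $|Pz|^2\sim\chi^2_{\nu-1}$. Moreover, $\mathbb E|Q^+u|^2=\mathbb E|Q^+v|^2=(d_i-1)/(\nu-1)$. The inverse moments of $\chi^2_\nu$ now give

$$
\mathbb E|\nabla f|^2=\frac2{\nu-4}+\frac{2(d_i-1)}{(\nu-1)(\nu-4)}=\frac{2(m-1)}{(\nu-1)(\nu-4)}\le\frac3m .
$$

Finally, $f$ is smooth outside an algebraic set of codimension at least two. It is therefore absolutely continuous on almost every line and belongs to the Gaussian Sobolev space. ∎

The next lemma is the central estimate. All $p$ regressions use the same data, but the reflection symmetries limit how much their errors can reinforce one another.

**Lemma 2.** *For every $\Sigma\succ0$ and every vertex set $V$, the covariance $\Gamma_V$ of $(\xi_i)_{i\in V}$ satisfies*

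$$
\|\Gamma_V\|_F\le\frac3m\,\|\Sigma\|_F\,\|B_V\Sigma B_V^T\|_F .
$$

*Proof.* Let $Z'$ be an independent copy of $Z$ and put $T_i=\langle\xi_i(Z),\xi_i(Z')\rangle$. Then $\|\Gamma_V\|_F^2=\mathbb E(\sum_{i\in V}T_i)^2$. Let $T_i^{\ell\ell'}$ be the Hermite component of $T_i$ of degree $\ell$ in $Z$ and $\ell'$ in $Z'$. We use the identity $\mathbb E|\nabla g|^2=\sum_\ell\ell\|g^\ell\|_2^2$, where the $g^\ell$ are the Hermite components of a Sobolev function $g$ [18].

Let $O_i$ be the orthogonal projection onto the functions that are odd in $Zh_i$ and also odd in $Z'h_i$. Reflections preserve Hermite degrees, so $O_iT_i^{\ell\ell'}=T_i^{\ell\ell'}$ by Lemma 1.

Fix $\ell,\ell'$ and put $F=\sum_{i\in V}T_i^{\ell\ell'}$. Let $H_{ss'}$ be the $p\times p$ matrix of mixed second derivatives of $F$ with respect to row $s$ of $Z$ and row $s'$ of $Z'$. Then

$$
\|O_iF\|_2^2\le\sum_{s,s'}\mathbb E(h_i^TH_{ss'}h_i)^2 .
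$$

To see this, expand $F$ in Hermite polynomials, using orthonormal coordinates that include $Zh_i$ and $Z'h_i$. The right side weights each squared coefficient by the product of its degrees in $Zh_i$ and $Z'h_i$. This product is at least one for the terms that $O_i$ keeps.

Selberg's inequality [19] states that $\sum_i\langle x,y_i\rangle^2/\sum_j|\langle y_i,y_j\rangle|\le|x|^2$ in any Hilbert space. Apply it with $x=H_{ss'}$ and $y_i=B_{ii}h_ih_i^T$. Writing $\omega_i=\sum_{j\in V}(b_i^T\Sigma b_j)^2$, we get

$$
\sum_{i\in V}\frac{B_{ii}^2}{\omega_i}\|O_iF\|_2^2\le\sum_{s,s'}\mathbb E\|H_{ss'}\|_F^2=\ell\ell'\|F\|_2^2 .
$$

Since $\|F\|_2^2=\sum_i\langle T_i^{\ell\ell'},O_iF\rangle$, the Cauchy–Schwarz inequality yields

$$
\|F\|_2^2\le\ell\ell'\sum_{i\in V}\omega_iB_{ii}^{-2}\|T_i^{\ell\ell'}\|_2^2 .
$$

Let $\Omega_i$ be the matrix with entries $\mathbb E\langle\nabla\xi_{ij},\nabla\xi_{ij'}\rangle$. Expanding $T_i=\sum_j\xi_{ij}(Z)\xi_{ij}(Z')$ shows that $\sum_{\ell,\ell'}\ell\ell'\|T_i^{\ell\ell'}\|_2^2=\|\Omega_i\|_F^2$. By Lemma 1, $0\preceq\Omega_i\preceq(3B_{ii}/m)\Sigma$. Summing over $\ell,\ell'$ therefore gives $\|\Gamma_V\|_F^2\le9m^{-2}\|\Sigma\|_F^2\sum_i\omega_i$, which is the claim. ∎

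**Lemma 3.** *Under the conditions of Theorem 2(ii), $\mathbb E\|\hat B\|$ is bounded by a constant depending only on $M$.*

*Proof.* In this proof, $C$ depends only on $M$. Let $\tilde B$ have rows $\tilde b_i$, so that $\|\hat B\|\le\|\tilde B\|$. Let $Y$ have columns $y_i=X\tilde b_i/\sqrt m$. Define

$$
J_1=\|\tilde B\|,\quad J_2=\max_j\|Y_{N_j}\|,\quad J=J_1+J_2,\quad \Lambda=1\vee\max_i\|S_{N_i}^{-1}\| .
$$

We have $|\tilde b_i|\le\Lambda$ and $|y_i|^2\le\Lambda$, and each vertex lies in at most $D$ sets $N_i$. Hence $J\le2\sqrt D\,\Lambda$. Also, $\|\mathbb E\tilde B\|\le2M$, and $\mathbb EY=0$ because $Y$ is odd in $X$.

Denote by a dot the derivative with respect to $X$ in a direction $H$. Then

$$
\dot{\tilde b}_i=-S_{N_i}^{-1}\Big(\frac{H_{N_i}^Ty_i}{\sqrt m}+\frac{X_{N_i}^TH\tilde b_i}{m}\Big),\qquad \dot Y=\frac{H\tilde B^T}{\sqrt m}+\zeta,
$$

where $\zeta$ has columns $\zeta_i=X\dot{\tilde b}_i/\sqrt m$. It follows that

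$$
|\zeta_i|\le m^{-1/2}\big(\sqrt\Lambda\,|H_{N_i}^Ty_i|+|H\tilde b_i|\big),\qquad|\dot{\tilde b}_i|\le\sqrt\Lambda\,|\zeta_i| .
$$

Because $G$ is undirected, $\sum_i|H_{N_i}^Ty_i|^2=\sum_j|Y_{N_j}^TH_j|^2\le J_2^2\|H\|_F^2$. In addition, $\sum_i|H\tilde b_i|^2\le J_1^2\|H\|_F^2$. So both $\dot{\tilde B}$ and $\zeta$ have Frobenius norm at most $\Lambda J\|H\|_F/\sqrt m$.

Now let $H$ be an independent copy of $X$. Given $X$, the matrices $\dot{\tilde B}$ and $\zeta$ are centered Gaussian, with covariance at most $M\Lambda^2J^2/m$ times the identity. The first lies in the space of matrices whose $i$th row is supported on $N_i$. The second lies in the space of matrices whose $i$th column is in the span of $X_{N_i}$. By Jensen's inequality, the expectation of any seminorm of either matrix is at most $\Lambda J\sqrt{M/m}$ times that of a standard Gaussian element of its space.

A centered Gaussian $s\times s'$ matrix $\mathcal G$ satisfies $\mathbb E\|\mathcal G\|\le\sqrt{2v\log(s+s')}$, where $v=\|\mathbb E\mathcal G\mathcal G^T\|\vee\|\mathbb E\mathcal G^T\mathcal G\|$ [20]. We apply this to the standard element of the first space, and to the block-diagonal matrix formed from the column blocks $N_j$ of the standard element of the second. In both cases $v\le D$ and $s+s'\le2p^2$. With $\varepsilon=\sqrt{D(\log p)/m}\le C_1^{-1/2}$, we obtain

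$$
\mathbb E\|\dot{\tilde B}\|+\mathbb E\max_j\|\zeta_{N_j}\|\le C\varepsilon\,\mathbb E[\Lambda J].
$$

The singular value bound [16] also gives

$$
\mathbb E\big[\max_j\|H\tilde B_{N_j}^T\|\,\big|\,X\big]\le\sqrt M J_1\big(\sqrt m+\sqrt D+\sqrt{2\log p}\big)\le3\sqrt{Mm}\,J_1 .
$$

The Maurey–Pisier inequality [21] states that $\mathbb E\,\mathrm n(F-\mathbb EF)\le\frac\pi2\mathbb E\,\mathrm n(\dot F)$ for every seminorm $\mathrm n$. Its proof integrates along the path $X\sin\theta+H\cos\theta$. Our functions are almost surely smooth along this path, because each $(X_{N_i},H_{N_i})$ has full column rank. Thus

$$
\mathbb EJ_1\le2M+C\varepsilon\,\mathbb E[\Lambda J],\qquad \mathbb EJ_2\le C\,\mathbb EJ_1+C\varepsilon\,\mathbb E[\Lambda J].
$$

By (5), $\mathbb P(\Lambda>2M)\le pe^{-m/100}$. Bounding each $\|S_{N_i}^{-1}\|$ by its trace gives $\mathbb E\Lambda^4\le CpD^4$. For large $C_1$ we conclude that

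$$
\mathbb E[\Lambda J]\le2M\,\mathbb EJ+2\sqrt D\,\mathbb E[\Lambda^2;\Lambda>2M]\le2M\,\mathbb EJ+1 .
$$

Hence $\mathbb EJ\le C+C\varepsilon\,\mathbb EJ$. Since $\mathbb EJ$ is finite and $\varepsilon$ is small, the result follows. ∎

*Proof of Theorem 2.* (i) Consider the following deterministic statements about $\Sigma$.

- **(P1)** $\lambda_{\min}(\Sigma_{N_i})\ge1/(4M)$ for all $i$.
- **(P2)** $\|\Sigma\|_F^2\le4M^2p$.
- **(P3)** $\|B\|\le2K_1$.
- **(P4)** $\|\Delta_V\|_F^2\le2K_2t_V$ for both sets $V$ in (T4).

Suppose that one of them is false. We show that the test corresponding to the first false statement passes with probability at most $\alpha$.

If (P1) is false, passing (T1) requires the sample variance in one fixed direction to exceed twice its mean. This has probability at most $2/m$.

The covariance of $S$ is at most $(2/m)\,\Sigma\otimes\Sigma$. By (7), the statistic in (T2) has mean $\|\Sigma\|_F^2$ and variance at most $8\|\Sigma\|_F^4/m$. If (P2) is false, (T2) therefore passes with probability at most $32/m$.

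Suppose that (P1) holds and (P3) is false. Take unit vectors $x,y$ with $x^TBy>2K_1$. By (6), the standard deviation of $x^T\hat By$ is at most

$$
7Mm^{-1/2}\sum_i|x_i|\,|y_{N_i}|\le7M\sqrt{D/m}.
$$

So (T3) passes with probability at most $49M^2/K_1^2$.

Suppose that (P1)–(P3) hold and $x:=\|\Delta_V\|_F^2>2K_2t_V$. Since $B\Sigma=I+\Delta$, we have $\|B_V\Sigma B_V^T\|_F\le2K_1(\sqrt{|V|}+\sqrt x)$. Lemma 2 and the inequality $p/m^2\le t_V$ give

$$
\|\Gamma_V\|_F\le12MK_1\big(t_V+\sqrt{t_Vx}\big)\le24MK_1\,x/\sqrt{K_2}.
$$

By (7) and Chebyshev's inequality, (T4) passes with probability at most $\alpha$ when $K_2$ is large.

It remains to treat the case in which (P1)–(P4) all hold. If $v$ is a unit eigenvector of $\Theta$ with eigenvalue above $4K_1$, then $|\Delta v|=|B\Sigma v-v|\ge1/2$. The number of such eigenvalues is therefore at most $4\|\Delta\|_F^2\le8K_2p/m$. Splitting the spectrum of $\Theta$ at $4K_1$, we can write $\Delta_U\Theta\Delta_U^T=L_1+L_2$, where both terms are positive semidefinite and

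$$
\operatorname{rank}L_1\le8K_2p/m,\qquad \operatorname{tr}L_2\le8K_1K_2t_U .
$$

Let $L$ be the sum of $L_1$ and the top $\lceil p/m\rceil$ spectral components of $L_2$, padded with zeros. The rest of $L_2$ has squared Frobenius norm at most

$$
(\operatorname{tr}L_2)^2\,m/p\le C|U|/m\le C|R|/m .
$$

By (2), $\sum_{e\in R}(\Theta_e-\Psi_e-L_e)^2\le C|R|/m$.

Finally, $\hat\Psi_{ij}$ is unbiased for $\Psi_{ij}$. Under (P1) we have $B_{ii}\le4M$, and (6) gives $\operatorname{Var}\hat B_{ij}\le C/m$ and $\mathbb E\,\hat b_j^T\Sigma\hat b_j\le2B_{jj}$. We also have

$$
(\Delta_i)_{N_j}^T\Sigma_{N_j}^{-1}(\Delta_i)_{N_j}\le2b_i^T\Sigma b_i+2\|\Sigma_{N_j}^{-1}\|\le16M .
$$

Conditioning on $\hat b_j$ and using (6) and Lemma 1, we get

$$
\operatorname{Var}\langle\hat\Delta_i^{(2)},\hat b_j\rangle\le\operatorname{Var}\langle\Delta_i,\hat b_j\rangle+\frac{3B_{ii}}m\,\mathbb E\,\hat b_j^T\Sigma\hat b_j\le\frac Cm .
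$$

By Markov's inequality, $\sum_{e\in R}(\hat\Psi_e-\Psi_e)^2\le C|R|/m$ with probability at least $1-\alpha/4$. This proves (i) for large $C_2$.

(ii) Here $\Delta=0$ and $\Psi=B=\Theta$. Test (T1) fails with probability at most $pe^{-m/100}$ by (5). Test (T2) fails with probability at most $8/m$, and (T3) with probability at most $C/K_1$ by Lemma 3. Lemma 2 gives $\|\Gamma_V\|_F\le3M^2t_V$, so (T4) fails with probability at most $18M^4/K_2^2$. The sum of these is at most $\alpha/4$. The last step of (i) gives (4) with $L=0$, outside a further event of probability $\alpha/4$. ∎

### 4.2. FDR Control and Power

We need two more lemmas. The first is a standard analysis of best subset selection; compare [22].

**Lemma 4.** *Suppose that $\Theta$ has eigenvalues in $[1/M,M]$, that $|\Theta_e|\ge\kappa$ on $E$ for some $\kappa\le1$, and that $n\ge C\kappa^{-2}\log p$. Then $G=E$ with probability at least $1-\alpha/2$.*

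*Proof.* The rows of $\Theta$ have norm at most $M$, so all degrees are at most $M^2/\kappa^2<D$. By (5), outside an event of probability $p^{2D}e^{-m/100}$, all principal submatrices of $S$ of size at most $2D$ have smallest eigenvalue at least $1/(2M)$.

Write $X_i=X\beta+\epsilon$. The vector $\beta$ is supported on the true neighborhood $A^*$, where its entries are at least $\kappa/M$ in magnitude. The noise $\epsilon$ is independent of the other columns and has variance at most $M$. For $A\ne A^*$, put $a=|A^*\setminus A|$, $b=|A\setminus A^*|$ and $t=a+b$. If $\Pi_A$ projects onto the span of $X_A$, then

$$
\mathrm{RSS}_i(A)-\mathrm{RSS}_i(A^*)\ge\tfrac12|(I-\Pi_A)X\beta|^2-|(\Pi_{A\cup A^*}-\Pi_A)\epsilon|^2-|(\Pi_{A\cup A^*}-\Pi_{A^*})\epsilon|^2 .
$$

The first term is at least $ma\kappa^2/(4M^3)$. Each of the other two is stochastically bounded by $M\chi^2_t$, so it exceeds $20Mt\log p$ with probability at most $p^{-4t}$. For each $i$ and $t$ there are at most $p^t$ sets $A$. Outside a further event of probability $4/p^2$, the criterion (3) at every $A\ne A^*$ thus exceeds its value at $A^*$ by at least

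$$
a\Big(\frac{\kappa^2}{4M^3}-\frac{3\lambda}2\Big)+\frac{b\lambda}2>0 . \qquad ∎
$$

The second lemma shows that random weights on a core are rigid. It counts sign patterns, as in the analysis of low-rank matrix completion in [23].

**Lemma 5.** *Let $R$ have minimum degree at least $k$ on its vertex set $U$, let $r\ge1$, and suppose that $s=4r/k\le1$. Let $(w_e)_{e\in R}$ be independent, with $\sup_x\mathbb P(|w_e-x|\le\delta)\le\eta$. With probability at least $1-e^{-2\alpha^2|R|}$,*

$$
\varphi_R(\kappa w;r,2\tau)\le\eta+\sqrt{8s\log(32e/s)}+\alpha+\frac{4\tau^2}{\delta^2\kappa^2}.
$$

*Proof.* Let $Y$ be the maximum, over matrices $L$ of rank at most $r$, of the number of $e\in R$ with $|w_e+L_e|\le\delta$. On $U$, such a matrix is a product of two factors with $\ell=2|U|\lfloor r\rfloor\le s|R|$ entries in total. Each $(w_e+L_e)^2-\delta^2$ is a polynomial of degree four in these entries.

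By Warren's theorem, in the form given in [24], $N\ge\ell$ polynomials of degree at most $g$ in $\ell$ variables have at most $(8egN/\ell)^\ell$ sign patterns. For any fixed $w$, the indicators that define $Y$ therefore take at most $\exp(|R|\,s\log(32e/s))$ joint values. Symmetrization and the maximal inequality for Rademacher sums give

$$
\mathbb EY\le|R|\big(\eta+\sqrt{8s\log(32e/s)}\big).
$$

Changing one weight changes $Y$ by at most one. By the bounded differences inequality, $Y\le\mathbb EY+\alpha|R|$ with the stated probability. Finally, if $\sum_{e\in F}(\kappa w_e+L_e)^2\le4\tau^2|R|$, then at most $4\tau^2|R|/(\delta\kappa)^2$ elements of $F$ have $|w_e+L_e/\kappa|>\delta$. ∎

*Proof of Theorem 1(a).* Suppose that the event in Theorem 2(i) occurs and the algorithm returns $R$. On $F=R\setminus E$ we have $\Theta_e=0$, so (4) gives $\sum_{e\in F}(\hat\Psi_e+L_e)^2\le\tau^2|R|$. Hence

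$$
|F|/|R|\le\varphi_R(\hat\Psi;r,\tau)\le q-\alpha .
$$

The false discovery proportion thus exceeds $q-\alpha$ with probability at most $\alpha$, which implies (1). ∎

*Proof of Theorem 1(b).* Let $R=\operatorname{core}_k(E)$. If $R$ is empty, Lemma 4 suffices. Otherwise, combine Lemma 4 with Theorem 2(ii). With probability at least $1-\alpha$, we have $G=E$, all tests pass, and (4) holds with $L=0$. The triangle inequality then gives $\varphi_R(\hat\Psi;r,\tau)\le\varphi_R(\Theta;r,2\tau)$. So the algorithm returns $R$ with probability at least $1-\alpha$ whenever

$$
\varphi_R(\Theta;r,2\tau)\le q-\alpha. \tag{8}
$$

As $\delta\to0$, the quantity $\sup_x\mu[x-\delta,x+\delta]$ decreases to the mass of the largest atom. We can therefore fix $\delta$ so that Lemma 5 applies with $\eta=q-4\alpha$. The second term in that lemma is at most $\alpha$ for large $C_3$. The last term is at most $\alpha$ by the assumption on $n$. Since $|R|\ge k^2/2$, condition (8) holds outside a set of weights of probability $e^{-\alpha^2k^2}$. ∎

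### 4.3. Limits of FDR Control

We now prove a converse to Theorem 2: any positive semidefinite term of rank $o(p/n)$ can be hidden by sacrificing $o(p)$ variables. The comparison of Wishart laws below extends Eldan's rank-one argument [6].

**Lemma 6.** *Let $\Theta\succ0$, let $H$ be a set of $h\ge1$ vertices with complement $V$, and let $L\succeq0$ have rank at most an integer $\rho\ge1$. There is a random $\Theta'\succ0$ with $\Theta'_V=\Theta_V+L_V$ such that the law of $X$ under $\Theta$ and the mixture of its laws under $\Theta'$ are within total variation distance $4\rho n/h$.*

*Proof.* We may assume that $4\rho n<h$, which implies $\rho+n\le h/2$. For an observation $x$, put

$$
y=x_V+\Theta_V^{-1}\Theta_{V,H}\,x_H,\qquad z=\Sigma_H^{-1/2}x_H .
$$

Under $\Theta$, these are independent, with laws $\mathcal N(0,\Theta_V^{-1})$ and $\mathcal N(0,I_h)$.

Write $L_V=AA^T$, where $A$ has $\rho$ columns. Given an orthogonal matrix $O$ and $\varepsilon>0$, keep the law of $y$ and set

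$$
z=O\begin{pmatrix}z_1\\z_2\end{pmatrix},\qquad z_1=\sqrt{\frac h{h-\rho}}\;g_1,\qquad z_2=\varepsilon(g_2-A^Ty),
$$

where $g_1\in\mathbb R^{h-\rho}$ and $g_2\in\mathbb R^\rho$ are fresh standard Gaussian vectors. This defines a nondegenerate Gaussian law for $x$, with

$$
x^T\Theta'x=y^T\Theta_Vy+\frac{h-\rho}h|z_1|^2+|z_2/\varepsilon+A^Ty|^2 .
$$

Setting $x_H=0$ shows that $\Theta'_V=\Theta_V+L_V$.

Let $O$ be Haar distributed and common to all $n$ observations. Condition on the $n$ vectors $y$. In both models, the $n\times h$ matrix of the vectors $z$ is invariant under rotations on the right, so it suffices to compare its $n\times n$ Gram matrices.

Let $P_\nu$ be the Wishart law on $n\times n$ matrices with $\nu$ degrees of freedom and mean $I$. Under $\Theta$, the Gram matrix divided by $h$ has law $P_h$. Under the mixture, it is a matrix with law $P_{h-\rho}$ plus $\varepsilon^2$ times an independent matrix. The law $P_{h-\rho}$ has a density, and translation is continuous in $L^1$. By dominated convergence, the distance between the two models tends to $\mathrm{TV}(P_{h-\rho},P_h)$ as $\varepsilon\to0$.

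The laws $P_\nu$ form an exponential family in $\nu$. Its log-partition function is $\Phi(\nu)=\log\Gamma_n(\nu/2)-\frac{\nu n}2\log(\nu/2)$, where $\Gamma_n$ is the multivariate gamma function. The trigamma function satisfies $\psi'(x)\le1/(x-\frac12)$ for $x>\frac12$. Hence, for $h-\rho\le\nu\le h$,

$$
\Phi''(\nu)\le\frac12\sum_{j=1}^n\Big(\frac1{\nu-j}-\frac1\nu\Big)\le\frac{n(n+1)}{4(\nu-n)^2}\le\frac{2n^2}{h^2}.
$$

The Kullback–Leibler divergence between $P_{h-\rho}$ and $P_h$ is thus at most $\rho^2n^2/h^2$. By Pinsker's inequality, their distance is less than $\rho n/h$. Taking $\varepsilon$ small completes the proof. ∎

**Theorem 3.** *Let $\hat E$ be $q$-valid, let $\Theta\succ0$, and let $L$ be symmetric with rank at most an integer $\rho\ge1$. Put $F=\{e:\Theta_e+L_e=0\}$. Then*

$$
\mathbb E_\Theta\left[\frac{|\hat E\cap F|}{|\hat E|\vee1}\right]\le q+13\Big(\frac{\rho n}p\Big)^{1/3}.
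$$

*Proof.* Put $x=(\rho n/p)^{1/3}$. We may assume that $x<1/13$. Let $h=\lceil xp\rceil\le2xp$ and $c=\lceil1/x\rceil\le2/x$. Choose a uniformly random set $H$ of $h$ vertices, and color the vertices independently and uniformly with $c$ colors.

Let $Q_{ij}=c-1$ if $i$ and $j$ have the same color, and $Q_{ij}=-1$ otherwise. This matrix is positive semidefinite, with rank at most $c-1$. Write $L=L_+-L_-$ for the spectral decomposition, and put $L'=L_++L_-\circ Q$, where $\circ$ is the entrywise product. Then $L'\succeq0$ has rank at most $c\rho$, and it agrees with $L$ on all pairs whose colors differ.

Let $F_0$ consist of the pairs in $F$ that avoid $H$ and have two different colors. Apply Lemma 6 to $L'$. Every pair in $F_0$ is a non-edge for every realization of $\Theta'$. Validity therefore gives

$$
\mathbb E_\Theta\left[\frac{|\hat E\cap F_0|}{|\hat E|\vee1}\right]\le q+\frac{4c\rho n}h\le q+8x .
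$$

Each pair of $F$ lies outside $F_0$ with probability at most $2h/p+1/c\le5x$. Averaging over $H$ and the coloring proves the claim. ∎

In particular, a valid procedure that returns a set $R$ with probability $\pi$ must satisfy

$$
\pi\,\varphi_R(\Theta;\rho,0)\le q+13(\rho n/p)^{1/3}. \tag{9}
$$

This necessary condition is the counterpart of the sufficient condition (8). Neither involves random weights.

*Proof of Theorem 1(c).* List the vertices of the $j$-core first, followed by the other vertices in reverse order of deletion. Each vertex then has at most $j-1$ earlier neighbors in the graph $E\setminus\operatorname{core}_j(E)$.

As in the construction of orthogonal representations [25], we choose vectors $u_i\in\mathbb R^{2j}$ in this order. We require that $\langle u_i,u_l\rangle=-\Theta_{il}$ for each such earlier neighbor $l$, and that every set of at most $j$ vectors be linearly independent. The first requirement defines an affine subspace of dimension at least $j+1$. This cannot be covered by finitely many subspaces of dimension at most $j-1$, so the second requirement can be met as well.

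Applying Theorem 3 to the Gram matrix of these vectors gives

$$
\mathbb E_\Theta\left[\frac{|\hat E\cap(E\setminus\operatorname{core}_j(E))|}{|\hat E|\vee1}\right]\le q+17\Big(\frac{jn}p\Big)^{1/3}. \tag{10}
$$

Adding (1) completes the proof. ∎

The next result makes precise the remark in [4] that false edges are unavoidable. It also shows that the neighborhood guarantee of [4] has no useful extension to arbitrary $\Sigma$ when $n\ll p$.

**Corollary 1.** *Suppose that a procedure controls at level $q$, for every $\Theta\succ0$, either the family-wise error rate or the FDR among the pairs containing a vertex $i$. Then, for every $\Theta$, it reports a neighbor of $i$ with probability at most $q+13(n/p)^{1/3}$.*

*Proof.* In both cases, the reported pairs containing $i$ form a $q$-valid procedure. Apply Theorem 3 to $L=uu^T$, where $u_i=1$ and $u_l=-\Theta_{il}$ for $l\ne i$. ∎

### 4.4. Discussion on Computational Cost

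Define the power by $\mathrm{pow}(\Theta)=\mathbb E_\Theta|\hat E\cap E|/|E|$. For $F\subset E$, we have

$$
\frac{|\hat E\cap E|}{|E|}\le\frac{|E\setminus F|}{|E|}+\frac{|\hat E\cap F|+|\hat E\setminus E|}{|\hat E|\vee1}.
$$

If a symmetric matrix of rank at most $\rho$ cancels $\Theta$ on $F$, Theorem 3 therefore gives

$$
\mathrm{pow}(\Theta)\le2q+|E\setminus F|/|E|+13(\rho n/p)^{1/3}. \tag{11}
$$

So a valid and powerful procedure must distinguish random weights from non-rigid ones. We show that this is hard under a subexponential form of the learning parity with noise (LPN) assumption; see, for example, [26]. This is the only conditional result in the paper.

**Assumption (LPN).** There is $\gamma>1/2$ such that, for each fixed $\eta\in(0,1/2)$ and all large $\ell$, no Boolean circuit of size $2^{\ell^\gamma}$ distinguishes $(A,As+\epsilon)$ from $(A,u)$ with advantage greater than $2^{-\ell^\gamma}$. Here $A$, $s$ and $u$ are uniform over $\mathbb F_2$, the matrix $A$ has $\ell$ columns and at most $2^{\ell^\gamma}$ rows, and $\epsilon$ has independent Bernoulli$(\eta)$ entries.

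**Theorem 4.** *Assume LPN. Fix $\varepsilon>0$, and let $\mu$ be uniform on a fixed set of $2^b$ nonzero rationals. For each $p$, let $E$ be any nonempty graph and $\kappa$ a positive rational with $O(\log p)$ bits. Let $\Theta=I+\kappa W$, where $W$ is symmetric, has independent weights from $\mu$ on $E$, and is zero elsewhere. Suppose that $n\le p^{1-\varepsilon}$, and that $\hat E$ is $q$-valid and computed by randomized circuits of polynomial size from data rounded to polynomially many bits. Then*

$$
\limsup_{p\to\infty}\ \mathbb E_W\big[\mathrm{pow}(\Theta);\ \|\kappa W\|\le1/2\big]\le2q .
$$

*Proof.* We construct pseudorandom weights that are not rigid. We interpolate parity near the typical value of a sum, an idea used in [27,28].

Fix $\eta\in(0,1/2)$ and $\sigma\in(1/\gamma,2)$, and put $\ell=\lceil(\log p)^\sigma\rceil$. Then $2^{\ell^\gamma}$ is superpolynomial in $p$. For $t=1,\dots,b$, draw uniform matrices $A_t,S_t\in\{0,1\}^{p\times\ell}$. Let $Y_t$ be $A_tS_t^T$ modulo 2, with each entry flipped independently with probability $\eta$. Replacing the $bp$ columns one at a time shows that polynomial-size circuits distinguish $(Y_t)$ from uniform matrices with advantage only $o(1)$.

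Let $w$ be a multilinear polynomial that maps $\{0,1\}^b$ bijectively onto the support of $\mu$. For $\{i,j\}\in E$, define

$$
\tilde W_{ij}=w\big(((Y_t)_{ij}\oplus(Y_t)_{ji})_{t\le b}\big).
$$

If the $Y_t$ were uniform, $\tilde W$ would have the law of $W$. A polynomial-size circuit can check whether $\|\kappa W\|\le1/2$, simulate the rounded data with error $o(1)$, run $\hat E$, and accept with probability $|\hat E\cap E|/|E|$. Replacing $W$ by $\tilde W$ therefore changes the expectation in the theorem by $o(1)$.

Over the reals, $Z_t=A_tS_t^T+S_tA_t^T$ is symmetric and has rank at most $2\ell$. Its off-diagonal entries are Binomial$(2\ell,1/4)$. Let $P$ be a polynomial of degree at most $2\sqrt\ell\log\ell$ that equals the parity at all integers within $\sqrt\ell\log\ell$ of $\ell/2$. Define $L=w(P(Z_1),\dots,P(Z_b))$ entrywise.

The columns of $L$ lie in the span of the entrywise products of at most $2b\sqrt\ell\log\ell$ vectors from a fixed set of $2b\ell$ vectors. Since $\sigma<2$,

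$$
\operatorname{rank}L\le(2b\ell+1)^{2b\sqrt\ell\log\ell}=p^{o(1)} .
$$

By Hoeffding's inequality, $\mathbb P(L_e\ne\tilde W_e)\le2b\eta+o(1)$ for each $e\in E$. Applying (11) with the matrix $-\kappa L$ bounds the expectation under $\tilde W$ by $2q+2b\eta+o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 5. Examples

The constants in Algorithm 1 are large and its last step is expensive, so we illustrate the results analytically.

### 5.1. Blocks, Hubs and Equal Weights

The experiments in [4] use block-diagonal and hub structures. A graph made of blocks of size four has an empty 4-core. A hub, whether placed in $\Sigma$ or in $\Theta$, makes $\Theta$ a diagonal matrix plus a matrix of rank at most two. In both cases, (1) and Theorem 3 show that a $q$-valid procedure reports anything at all with probability at most $2q+o(1)$ as $n/p\to0$. This holds however strong the edges are.

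In contrast, under the conditions of Theorem 1(b), every block with more than $k$ variables is discovered. This is so even when the graph contains only one such block.

Some diversity among the weights is necessary. If a fraction $a$ of the edges in $R$ share one value, a constant matrix cancels them. By (9), the probability of returning $R$ is then at most $(q+o(1))/a$ as $n/p\to0$. So the threshold $q$ on the atoms of $\mu$ in Theorem 1(b) cannot be raised.

### 5.2. Regular Graphs

**Corollary 2.** *Fix $q<1/2$ and a symmetric distribution $\mu$ on $\{1\le|w|\le2\}$ whose atoms have mass less than $q$. Let $\log p\le d\le\sqrt p$ with $pd$ even. Let $\kappa\le c/\sqrt d$ for a small absolute constant $c$, and suppose that $\kappa^{-2}\log p=o(p)$. Draw a uniform $d$-regular graph $E$ with independent weights $W$ from $\mu$. Put $\Theta=I+\kappa W$ if $\|\kappa W\|\le1/2$, and $\Theta=I$ otherwise. For large $p$, the smallest $n$ at which some $q$-valid procedure returns $E$ with probability at least $3/4$ is of order*

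$$
\frac pd+\frac{\log p}{\kappa^2}.
$$

*Proof.* By [29], $\|W\|=O(\sqrt d+\sqrt{\log p})$ with probability tending to one, so the exceptional case is negligible. The upper bound follows from Theorem 1(a,b), with $M=2$ and small $\alpha$, because $\operatorname{core}_k(E)=E$ when $k\le d$.

For the lower bound, (10) with $j=d+1$ gives $n\gtrsim p/d$. Next, the Kullback–Leibler divergence of $\mathcal N(0,\Theta^{-1})$ from $\mathcal N(0,I)$ is $O(\|\kappa W\|_F^2)=O(\kappa^2pd)$. The mutual information between $E$ and $X$ is therefore $O(n\kappa^2pd)$. In this range, the logarithm of the number of $d$-regular graphs is of order $pd\log p$ [30]. Fano's inequality gives $n\gtrsim\kappa^{-2}\log p$. ∎

With $\kappa\asymp d^{-1/2}$ and $d\asymp\sqrt{p/\log p}$, the sample complexity is $\sqrt{p\log p}$. The number of variables can thus be nearly the square of the sample size. If $\mu$ is uniform on $2^b>1/q$ rational points, Theorem 4 shows that, under LPN, polynomial-time procedures need $p^{1-o(1)}$ samples on the same models.

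## 6. Conclusions

When $p\gg n$ and the covariance matrix is unrestricted, no single edge and no single neighborhood can be certified. A large set of edges can still be certified to be mostly correct. The data leave the precision matrix undetermined by a term of rank about $p/n$, and such a term cannot erase many generic weights on a subgraph of larger minimum degree. Sparsity therefore helps estimation but hinders certification.

Our bounds determine the order of the core only up to constants, and the power guarantee requires all true edges to be detectable. It remains open to find the sharp constants, to obtain power in the presence of many weak edges, and to extend the computational lower bound to continuous weight distributions.

## References

1. Drton, M.; Perlman, M.D. Multiple testing and error control in Gaussian graphical model selection. *Stat. Sci.* **2007**, *22*, 430–449.
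2. Li, J.; Maathuis, M.H. GGM knockoff filter: False discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. (Ser. B)* **2021**, *83*, 534–558.
3. Liu, W. Gaussian graphical model estimation with false discovery rate control. *Ann. Stat.* **2013**, *41*, 2948–2978.
4. Lee, S.; Sobczyk, P.; Bogdan, M. Structure learning of Gaussian Markov random fields with false discovery rate control. *Symmetry* **2019**, *11*, 1311.
5. Meinshausen, N.; Bühlmann, P. High-dimensional graphs and variable selection with the Lasso. *Ann. Stat.* **2006**, *34*, 1436–1462.
6. Eldan, R. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.
7. Wasserman, L.; Kolar, M.; Rinaldo, A. Estimating undirected graphs under weak assumptions. arXiv:1309.6933.
8. Bradic, J.; Fan, J.; Zhu, Y. Testability of high-dimensional linear models with non-sparse structures. arXiv:1802.09117.
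9. Gross, E.; Sullivant, S. The maximum likelihood threshold of a graph. *Bernoulli* **2018**, *24*, 386–407.
10. Valiant, L.G. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*; Springer, 1977; pp. 162–176.
11. Wasserman, L.; Roeder, K. High-dimensional variable selection. *Ann. Stat.* **2009**, *37*, 2178–2201.
12. Janková, J.; van de Geer, S. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *Test* **2017**, *26*, 143–162.
13. Cai, T.T.; Ma, Z. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **2013**, *19*, 2359–2388.
14. Lin, X.; Li, W.; Tian, F.; Huang, D. Goodness-of-fit tests for high-dimensional Gaussian graphical models via exchangeable sampling. arXiv:2312.01815.
15. Wang, W.; Wainwright, M.J.; Ramchandran, K. Information-theoretic bounds on model selection for Gaussian Markov random fields. In Proceedings of IEEE ISIT, 2010.
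16. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1; Elsevier, 2001; pp. 317–366.
17. von Rosen, D. Moments for the inverted Wishart distribution. *Scand. J. Stat.* **1988**, *15*, 97–109.
18. Nualart, D. *The Malliavin Calculus and Related Topics*, 2nd ed.; Springer, 2006; Section 1.2.
19. Bombieri, E. A note on the large sieve. *Acta Arith.* **1971**, *18*, 401–404.
20. Tropp, J.A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **2015**, *8*, 1–230.
21. Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*; Lecture Notes in Mathematics 1206; Springer, 1986; pp. 167–241.
22. Wainwright, M.J. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory* **2009**, *55*, 5728–5741.
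23. Srebro, N.; Alon, N.; Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. In *Advances in Neural Information Processing Systems 17*, 2004.
24. Alon, N. Tools from higher algebra. In *Handbook of Combinatorics*; Elsevier, 1995; pp. 1749–1783.
25. Lovász, L.; Saks, M.; Schrijver, A. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* **1989**, *114/115*, 439–454.
26. Yu, Y.; Zhang, J.; Weng, J.; Guo, C.; Li, X. Collision resistant hashing from sub-exponential learning parity with noise. In Proceedings of ASIACRYPT, 2019.
27. Alman, J.; Williams, R. Probabilistic rank and matrix rigidity. In Proceedings of STOC, 2017.
28. Daniely, A. Complexity theoretic limitations on learning halfspaces. In Proceedings of STOC, 2016.
29. Bandeira, A.S.; van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **2016**, *44*, 2479–2506.
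30. Liebenau, A.; Wormald, N. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *J. Eur. Math. Soc.* **2024**, *26*, 1–40.
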